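\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Fp}{\mathcal{F}_{\mathsf{prod}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\id}{\mathbb{I}}
\DeclareMathOperator{\Tr}{Tr}

\title{Free-fermionic and product states\\ have no Gowers norm of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

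\begin{document}
\maketitle

\begin{abstract}
The algorithms of Arunachalam and Dutt for learning stabilizer structure rest on an \emph{inverse theorem}: one polynomial of fixed degree, given by the Gowers-$3$ norm, detects stabilizer fidelity $\tau$ for every $\tau>0$, independently of the number of qubits $n$. They asked whether their results extend to other classes, such as free-fermionic states. We show that the inverse theorem does not. For every $t$ we construct two ensembles of pure states that no bounded polynomial of degree $t$ in the density matrix separates as $n\to\infty$. One has fermionic Gaussian fidelity at least $(2t)^{-O(t)}$, and the other at most $n^{-1/5}$. The same holds for every class that contains the product states and has polynomial-size circuits.

\vspace{2mm}
We deduce unconditional lower bounds for tolerant testers that measure $k$ copies per round, adaptively, with only classical memory between rounds. Let $\tau$ be small and $n\geq\poly(1/\tau)$. Distinguishing Gaussian fidelity $\geq\tau$ from $\leq n^{-1/5}$ takes $n^{0.99}$ rounds unless $k=\Omega(\log(1/\tau)/\log\log(1/\tau))$. Even with $k=\tau^{-0.99}$, any $n$-independent number of rounds must be superpolynomial in $1/\tau$. For stabilizer states, $k=2$ and $\poly(1/\tau)$ rounds suffice.

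\vspace{2mm}
For product states on a fixed number $d$ of large sites our bounds are tight. The least degree of a dimension-free inverse theorem is exactly $d$, and for every fixed $k\geq d$ the optimal number of rounds for telling small fidelity $\tau$ from vanishing fidelity is $\Theta(\tau^{-2d})$.
\end{abstract}

\part{Introduction}

\section{Introduction}

For a class $\calC$ of pure states, let $\calF_\calC(\ket{\psi})=\sup_{\ket{\phi}\in\calC}|\la\phi|\psi\ra|^2$. When $\calC$ is the class of stabilizer states, this maximum over $2^{\Theta(n^2)}$ candidates is governed by a single polynomial. The eighth power of the Gowers-$3$ norm, $2^{-n}\sum_{W}\la\psi|W|\psi\ra^4$ with $W$ ranging over the Pauli operators, is polynomially related to stabilizer fidelity, with no dependence on $n$~\cite{AD25a,BvDH25,MT25}. The easy direction is the \emph{direct theorem}. The converse, that a large norm forces large fidelity, is the \emph{inverse theorem}. Together they give a tester that distinguishes fidelity $\tau$ from a smaller $\poly(\tau)$ using $\poly(1/\tau)$ two-copy measurements, however small $\tau$ is.

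Arunachalam and Dutt~\cite{AD25b} built a structure-versus-randomness theory on this relation. Their self-correction algorithm is an algorithmic version of the inverse theorem, and their decomposition algorithm uses the tester to decide when a residual state has no structure left. These algorithms now run unconditionally in polynomial time~\cite{ADGG26}. They also showed that the same statistic detects states of high stabilizer dimension, and they asked whether their results have analogues for other classes, free-fermionic states in particular. The step from self-correction to decomposition has since been carried out for general classes~\cite{AD26}. This leaves the starting point of the theory:
\begin{quote}
\centering\emph{Is there a Gowers norm for free-fermionic states, or for product states?}
\end{quote}
There is reason to expect one. Both classes have a two-copy test that separates their members from states far from the class, with a number of copies independent of $n$~\cite{HM13,BCWW26}. For stabilizer states, a test of this kind turned out to work at all fidelities.

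\subsection{Main results}

We show that the answer is no, in any fixed degree. We first say what would count as a Gowers norm and which classes we treat.

\begin{definition}
A \emph{degree-$t$ statistic} is a function $N(\psi)=\bra{\psi}^{\otimes t}O\ket{\psi}^{\otimes t}$, with $O$ Hermitian, such that $|N(\psi)|\leq1$ for all unit vectors $\ket{\psi}$.
\end{definition}

The operator $O$ need not be bounded, symmetric or efficiently measurable. The eighth power of the Gowers-$3$ norm is a degree-$4$ statistic.

\begin{definition}
A class $\calC=(\calC_n)_n$ of $n$-qubit pure states is \emph{admissible} if
\begin{enumerate}[$(i)$]
\item $\calC_n$ contains all product states, or contains all Slater determinants, and
\item for some integer $\kappa\geq1$, every state in $\calC_n$ is prepared from $\ket{0^n}$ by $O(n^\kappa)$ two-qubit gates.
\end{enumerate}
\end{definition}

Examples are fermionic Gaussian (i.e., free-fermionic) states, Slater determinants, product states, outputs of Clifford circuits on product inputs, and matrix product states of polynomial bond dimension. Constants below may depend on the class.

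\textbf{\emph{1. No inverse theorem of bounded degree.}}

\begin{theorem}\label{thm:nonorm}
Let $\calC$ be admissible. For every $t\geq1$ there is $\tau_t\geq(2t)^{-O(t)}$ such that the following holds for all sufficiently large $n$. For every degree-$t$ statistic $N$ on $n$ qubits, there are states $\ket{\psi_0},\ket{\psi_1}$ with
$$
\calF_\calC(\ket{\psi_1})\geq\tau_t,\qquad \calF_\calC(\ket{\psi_0})\leq n^{-1/5},\qquad N(\psi_0)\geq N(\psi_1)-n^{-1/5}.
$$
\end{theorem}

Suppose a family of degree-$t$ statistics has a direct theorem, i.e., $\calF_\calC\geq\tau$ implies $N\geq a(\tau)>0$ for all $n$. By Theorem~\ref{thm:nonorm}, $N$ stays above $a(\tau_t)/2$ on states whose fidelity tends to zero. So the family has no $n$-independent inverse theorem, not even a qualitative one.

\textbf{\emph{2. Tolerant testing.}} A tester can do more than estimate one statistic, since it can choose measurements adaptively and correlate their outcomes. A \emph{$k$-copy protocol} proceeds in rounds. In each round it applies an arbitrary POVM with finitely many outcomes to at most $k$ fresh copies of $\ket{\psi}$, and it keeps only classical information between rounds. It must answer correctly with probability at least $2/3$.

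\begin{theorem}\label{thm:testing}
Let $\calC$ be admissible. There are $c,C>0$ such that the following holds for $0<\tau\leq c$ and $n\geq\tau^{-C}$. Put $h=\log(1/\tau)/\log\log(1/\tau)$. A $k$-copy protocol that distinguishes $\calF_\calC(\ket{\psi})\geq\tau$ from $\calF_\calC(\ket{\psi})\leq n^{-1/5}$ uses at least
\begin{enumerate}[$(i)$]
\item $n^{0.49}$ rounds, if $k\leq ch$;
\item $\min\{n^{0.49},(1/\tau)^{ch}\}$ rounds, if $k\leq\tau^{-0.99}$.
\end{enumerate}
For fermionic Gaussian states, $n^{0.49}$ can be replaced by $n^{0.99}$.
\end{theorem}

Thus a tester that uses $\poly(1/\tau)$ copies for all $n$ must measure more than $\tau^{-0.99}$ of them jointly. Item $(i)$ cannot be made superpolynomial in $n$, because classical shadows~\cite{HKP20} estimate $\calF_\calC$ from $\poly(n,1/\tau)$ single-copy measurements.

\textbf{\emph{3. The exact threshold on $d$ sites.}} Let $\Fp$ denote fidelity with the product states of $(\CC^D)^{\otimes d}$. Here we determine both the degree and the number of rounds.

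\begin{theorem}\label{thm:sites}
Let $d\geq2$.
\begin{enumerate}[$(i)$]
\item There is a degree-$d$ statistic $N_d$, the expectation of a $\pm1$-valued observable, with $\Fp^{\,d}\leq N_d\leq\Fp$. Hence a $d$-copy protocol distinguishes $\Fp\geq\tau$ from $\Fp\leq\tau^d/2$ in $O(\tau^{-2d})$ rounds.
\end{enumerate}
Now let $0<\tau\leq d^{-Cd}$, for a universal constant $C$, and let $D\geq(20/\tau)^4$.
\begin{enumerate}[$(i)$]
\setcounter{enumi}{1}
\item For every degree-$(d-1)$ statistic $N$ there are states with $\Fp(\ket{\psi_1})\geq\tau$, $\Fp(\ket{\psi_0})\leq2D^{-1/4}$ and $N(\psi_0)\geq N(\psi_1)-O_d(D^{-1/4})$.
\item A $k$-copy protocol that distinguishes $\Fp\geq\tau$ from $\Fp\leq2D^{-1/4}$ needs $\Omega(\sqrt{D/d^3})$ rounds if $k<d$, and $\Omega_{d,k}(\min\{\sqrt D,\tau^{-2d}\})$ rounds if $k\geq d$.
\end{enumerate}
\end{theorem}

For fixed $k\geq d$ and $D\geq256\tau^{-4d}$, the complexity of the task in $(iii)$ is therefore $\Theta_{d,k}(\tau^{-2d})$. For fixed $d$ and $\tau$, going from $d-1$ to $d$ copies per round reduces the cost from exponential in the number of qubits to a constant.

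\begin{table}[ht]
\small\centering
\begin{tabular}{|l|l|c|c|}
\hline
 & Class and fidelities & Copies per round & Rounds\\ \hline
\cite{AD25a} & stabilizer, $\tau$ vs.\ $o(1)$ & $2$ & $\poly(1/\tau)$\\ \hline
\cite{HM13,BCWW26} & product or Gaussian, $1$ vs.\ $o(1)$ & $2$ & $O(1)$\\ \hline
\cite{BCS25} & product on $d$ sites, $1$ vs.\ far & $1$ & $\Omega_d(\sqrt D)$\\ \hline
\emph{This work} & product on $d$ sites, $\tau$ vs.\ $o(1)$ & $d-1$ & $\Omega_d(\sqrt D)$\\ \hline
\emph{This work} & product on $d$ sites, $\tau$ vs.\ $o(1)$ & fixed $k\geq d$ & $\Theta_{d,k}(\tau^{-2d})$\\ \hline
\emph{This work} & Gaussian, $\tau$ vs.\ $o(1)$ & $ch$ & $\geq n^{0.99}$\\ \hline
\emph{This work} & Gaussian, $\tau$ vs.\ $o(1)$ & $\tau^{-0.99}$ & $\geq(1/\tau)^{ch}$\\ \hline
\end{tabular}
\caption{Testing bounds when $\tau$ is small and fixed and $n$ or $D$ tends to infinity.}
\end{table}

\paragraph{Comparison to prior work.} Testers for Gaussianity with $n$-independent copy complexity appear in~\cite{BCWW26,IOP26,WL26,YPH26}. For product states, Bao, Helsen and Nguyen~\cite{BHN26} give a dimension-free tester at all fidelities, based on a $k$-copy test in which $k$ grows as the gap shrinks. Theorem~\ref{thm:testing} shows that such growth is unavoidable even when the lower fidelity tends to zero.

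The closest lower bounds are of two kinds. Harrow~\cite{Har23} and Beckey et al.~\cite{BCS25} bound product testing with single-copy measurements. Their task becomes easy with two copies. Ye, Liu and Deng~\cite{YLD25} separate $k$-copy from $(k+1)$-copy protocols for every $k$, using mixed states whose spectra share their first $k$ moments (see also~\cite{NTGK25}). Matching spectra can make a top eigenvalue hard to estimate accurately. It cannot defeat an inverse theorem, because $\lambda_{\max}^2\leq\Tr\rho^2\leq\lambda_{\max}$. We need to remove the product component altogether while preserving the moments. Our treatment of adaptivity follows the one-sided likelihood method of Chen, Cotler, Huang and Li~\cite{CCHL21}, as developed in~\cite{BCS25,YLD25}.

\subsection{Proof sketch}

We work in $(\CC^D)^{\otimes d}$ and embed this space into $n$ qubits at the end. A random tensor on several sites has too many degrees of freedom to correlate with a class described by few parameters. Call a vector \emph{heavy} if it is a short sum of tensor products, each having such a factor. Our aim is to imitate a random product vector $P$ by heavy vectors.

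\textbf{\emph{(i) Two copies.}} Take $d=3$ and consider
$$
P+g_{123}+g'_{123}\qquad\text{and}\qquad v_1\otimes g_{23}+v_2\otimes g_{13}+v_3\otimes g_{12},
$$
where subscripts indicate sites and all factors are independent random unit vectors. After normalization, the first has product fidelity about $1/3$ and the second is heavy. Yet in both, every site has purity about $1/9$. Two copies can only cut the state in two, and each cut is fooled by a different summand.

\textbf{\emph{(ii) More copies.}} A $j$-copy moment is a sum over ways of wiring the sites of $j$ kets to the sites of $j$ bras. If $j<d$, every ket sends two wires to the same bra, so it has room for a random two-site factor. The difficulty is that the number and position of these doubled wires vary, while $P$ gives every wiring the same weight. By an inclusion--exclusion over set partitions, we build two correlated heavy vectors $A,B$ such that, with $A$ on all kets and $B$ on all bras, every wiring has weight exactly one.

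\textbf{\emph{(iii) Ensembles and protocols.}} A state has the same vector on kets and bras. We therefore add independent rescaled copies of $A+zB$ for roots of unity $z$. Cumulants are additive, so this yields two ensembles with identical low moments, only one of which contains $P$. A correlation inequality reduces adaptive protocols to these moments. Finally we dilute both ensembles by a fully random vector, so that a round of $\tau^{-0.99}$ copies rarely reaches an unmatched moment.

\subsection{Open questions}
\begin{enumerate}
\item \emph{Self-correction by another route.} Our bounds concern the inverse theorem and the tester. They do not rule out a $\poly(n,1/\tau)$-time self-correction algorithm for free-fermionic states, which may spend $\poly(n)$ copies. Does one exist?
\item \emph{The optimal degree.} For product states on $n$ qubits, is degree $\poly(\log(1/\tau))$ enough to detect fidelity $\tau$? We have a matching upper bound only when the number of sites is fixed.
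\item \emph{Dependence on $n$.} What is the right exponent of $n$ in Theorem~\ref{thm:testing}$(i)$ for Gaussian states?
\end{enumerate}

\subsection{Organization of paper}
Section~\ref{sec:prelims} sets up the random tensors that we use. Part~II (Section~\ref{sec:matching}) contains the construction. In Part~III, Section~\ref{sec:general} proves a lower bound for an abstract class, and Section~\ref{sec:apps} derives the three theorems above. Part~III uses only the statement of Theorem~\ref{thm:matching} from Part~II.

\section{Preliminaries}\label{sec:prelims}

We write $[d]=\{1,\ldots,d\}$, and $[E]$ for the indicator of a statement $E$. Unnormalized vectors are written without kets.

\subsection{Classes of states}
We identify $n$ fermionic modes, with creation operators $a_1^\dagger,\ldots,a_n^\dagger$, with $n$ qubits by the Jordan--Wigner transformation. A \emph{Slater determinant} is a state obtained by applying to $\ket{0^n}$ a product of linear combinations of the $a_i^\dagger$. A \emph{fermionic Gaussian state} is obtained from a basis state by evolution under a quadratic Hamiltonian. Slater determinants are Gaussian, as are the normalized vectors $\exp(\sum_{i,j}u_{ij}a_i^\dagger a_j^\dagger)\ket{0^n}$. Every Gaussian state is prepared by $O(n^2)$ two-qubit gates~\cite{JSK18}.

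An \emph{$r$-net} for $\calC$ is a set of unit vectors that comes within Euclidean distance $r$ of every element of $\calC$. Rounding each gate of a circuit gives the following.

\begin{fact}\label{fact:net}
The states prepared by $O(n^\kappa)$ two-qubit gates have a $(1/n)$-net of size $\exp(O(n^\kappa\log n))$.
\end{fact}

\subsection{Random tensors}
Let $\calH=(\CC^D)^{\otimes d}$. For a nonempty set of sites $S\subseteq[d]$, a \emph{block on $S$} is a random vector in $(\CC^D)^{\otimes S}$ whose entries are independent, circularly symmetric complex normal variables of variance $D^{-|S|}$. Given a finite family of independent blocks, a \emph{monomial} is a tensor product of blocks from the family whose site sets partition $[d]$. A \emph{block sum} is a combination $Y=\sum_x\alpha_x\varphi_x$ of distinct monomials with fixed coefficients. Different monomials may share blocks. The \emph{mass} of $Y$ is $\sum_x|\alpha_x|^2$.

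For block sums $Y,Z$ over the same family, define the \emph{mixed moment}
$$
M_j(Y,Z)=\Exp\big[Y^{\otimes j}(Z^{\otimes j})^\dagger\big].
$$
Let $K_j(Y,Z)$ be the matrix of joint cumulants $\mathrm{cum}(Y_{i_1},\ldots,Y_{i_j},\overline{Z_{l_1}},\ldots,\overline{Z_{l_j}})$. We abbreviate $M_j(Y,Y)$ and $K_j(Y,Y)$ to $M_j(Y)$ and $K_j(Y)$.

Multiplying every block on $S$ by $e^{i\phi|S|/d}$, for all $S$, preserves the joint law and multiplies each block sum by $e^{i\phi}$. Hence moments and cumulants with unequal numbers of conjugated and unconjugated entries vanish. The standard properties of cumulants then read as follows.

\begin{fact}\label{fact:cumulants}
The lists $(M_j(Y,Z))_{j\leq t}$ and $(K_j(Y,Z))_{j\leq t}$ determine each other through polynomials that do not depend on $Y,Z$. Joint cumulants are multilinear, and $K_j(Y+Y')=K_j(Y)+K_j(Y')$ when $Y,Y'$ are independent.
\end{fact}

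\subsection{Useful facts}
A \emph{wiring} of $j$ copies is a tuple $\pi=(\pi_1,\ldots,\pi_d)$ of permutations of $[j]$. Let $R_\pi$ be the permutation operator on $\calH^{\otimes j}$ that joins site $s$ of ket $a$ to site $s$ of bra $\pi_s(a)$, that is, $\bra{i}R_\pi\ket{l}=\prod_{a,s}[i_{a,s}=l_{\pi_s(a),s}]$.

\begin{lemma}\label{lem:wick}
For a block sum $Y$, $\Exp\norm{Y}^2$ equals the mass of $Y$. If the mass is $1$, then for all $j$,
$$
\norm{M_j(Y)}_{\mathrm{op}}\leq(j!)^dD^{-dj}\qquad\text{and}\qquad1\leq\Exp\norm{Y}^{2j}\leq e^{dj^2/(2D)}.
$$
\end{lemma}
\begin{proof}
Expand $M_j(Y)$ over tuples $x,y$ of monomials for the kets and the bras. By Wick's theorem, each term is a sum over matchings that pair every occurrence of a block in a ket with an occurrence of the same block in a bra. A matching determines a wiring $\pi$ and contributes $D^{-dj}R_\pi$. So $M_j(Y)=D^{-dj}\sum_\pi c(\pi)R_\pi$, where $c(\pi)$ is the sum of $\prod_a\alpha_{x_a}\prod_b\overline{\alpha_{y_b}}$ over the pairs $(x,y)$ that admit a matching with wiring $\pi$. Such a matching is unique.

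In such a pair, the block covering site $s$ in $x_a$ also covers site $s$ in $y_{\pi_s(a)}$. Thus, given $\pi$, the tuples $x$ and $y$ determine each other. For $j=1$ this gives the first claim. For mass $1$ it gives $|c(\pi)|\leq1$ by Cauchy--Schwarz, and the operator norm bound follows. Moreover
$$
\Exp\norm{Y}^{2j}=\Tr M_j(Y)\leq D^{-dj}\sum_\pi\Tr R_\pi=\prod_{i<j}(1+i/D)^d\leq e^{dj^2/(2D)}.
$$
The lower bound is Jensen's inequality.
\end{proof}

\begin{fact}[Bombieri's inequality~\cite{BBEM90}]\label{fact:bombieri}
If $f,g$ are homogeneous holomorphic polynomials in independent standard complex normal variables, then $\Exp|fg|^2\geq\Exp|f|^2\cdot\Exp|g|^2$.
\end{fact}

\begin{lemma}\label{lem:correlation}
For every block sum $Y$ and positive semidefinite operators $E_1,\ldots,E_R$ on $\calH^{\otimes k}$,
$$
\Exp\prod_{r=1}^R\la Y^{\otimes k}|E_r|Y^{\otimes k}\ra\geq\prod_{r=1}^R\Tr\big(E_rM_k(Y)\big).
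$$
\end{lemma}
\begin{proof}
By linearity assume $E_r=e_re_r^\dagger$, and put $f_r=\la e_r|Y^{\otimes k}\ra$. We must show $\Exp\prod_r|f_r|^2\geq\prod_r\Exp|f_r|^2$. The $f_r$ need not be homogeneous, so we replace each entry of each block on $S$ by
$$
D^{-|S|/2}\,q^{-1/2}\sum_{i=1}^qy_{i,1}\cdots y_{i,|S|},
$$
using fresh standard complex normal variables $y$ for every entry. Each $f_r$ becomes homogeneous of degree $dk$ in the $y$'s, so Fact~\ref{fact:bombieri} and induction give the inequality for the new entries. As $q\to\infty$, all moments of the new entries converge to those of the old ones, by the central limit theorem for moments. The inequality passes to the limit.
\end{proof}

\part{Hiding a product state}

\section{Matching moments}\label{sec:matching}

Throughout Sections~\ref{sec:matching} and~\ref{sec:general}, fix integers $t\geq1$ and $p\geq2$, and let
$$
d=(p-1)t+1.
$$
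A monomial is \emph{heavy} if it has a block on at least $p$ sites, and a block sum is heavy if all its monomials are. We write $P$ for a monomial made of $d$ single-site blocks. The goal of this section is the following.

\begin{theorem}\label{thm:matching}
There is a number $Q$ with $d\leq Q\leq d^{O(d)}$ such that, for every $D$, there are block sums $\Psi_0,\Psi_1$ of mass $1$, each with fewer than $Q$ monomials, satisfying:
\begin{enumerate}[$(i)$]
\item $\Psi_0$ is heavy, and $\Psi_1-\beta P$ is heavy for some $\beta\geq Q^{-1/2}$;
\item $M_j(\Psi_0)=M_j(\Psi_1)$ for all $j\leq t$.
\end{enumerate}
\end{theorem}

\subsection{Heavy vectors with the mixed moments of a product vector}

\begin{lemma}\label{lem:key}
There are heavy block sums $A,B$, together involving at most $(2d)^d$ monomials and with coefficients of modulus at most $d!$, such that $M_j(A,B)=M_j(P)$ for all $j\leq t$.
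\end{lemma}
\begin{proof}
For $U\subseteq[d]$, let $\Lambda(U)$ be the set of partitions of $U$ whose parts have size $1$ or at least $p$. Define real numbers $\theta_m$ by
$$
\log\Big(\sum_{m<p}\frac{x^m}{m!}\Big)=x+\sum_{m\geq p}\theta_m\frac{x^m}{m!}.
$$
Exponentiating both sides and comparing coefficients gives
\begin{equation}\label{eq:cancel}
\sum_{\lambda\in\Lambda(U)}\ \prod_{S\in\lambda,\,|S|\geq p}\theta_{|S|}=[\,|U|<p\,].
\end{equation}
The polynomial $\sum_{m<p}x^m/m!$ has positive nonincreasing coefficients, so by the Enestr\"om--Kakeya theorem its roots $\rho_1,\ldots,\rho_{p-1}$ have modulus at least $1$. Since $\theta_m=-(m-1)!\sum_i\rho_i^{-m}$, we get $|\theta_m|\leq m!$.

Take independent blocks $v_s$ on each site $s$, and $g_S,h_S$ on each $S$ with $|S|\geq p$. Let $P=\bigotimes_sv_s$. For a family of vectors $f=(f_S)_{|S|\geq p}$, set $f_{\{s\}}=v_s$ and
$$
X(f)=\sum_{\lambda\in\Lambda([d])}\ \bigotimes_{S\in\lambda}f_S.
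$$
Write $\theta g$ for the family $(\theta_{|S|}g_S)$, and similarly $\theta h$. Define
\begin{equation}\label{eq:AB}
A=X(\theta g)-X(\theta h),\qquad B=X(h)-X(g+h).
\end{equation}
The only monomial of $X(f)$ that is not heavy is $P$, and it cancels in both differences. A monomial is specified by a partition and a choice of $g$ or $h$ on each large part, so there are at most $(2d)^d$ of them. Each coefficient has modulus at most $\prod_{S\in\lambda}|S|!\leq d!$.

Let $j\leq t$. Expanding~\eqref{eq:AB} writes $M_j(A,B)$ as a signed sum over choices $f^a\in\{\theta g,\theta h\}$ for each ket $a$, and $e^b\in\{h,g+h\}$ for each bra $b$. Fix such a choice. For $|S|\geq p$, the covariance $\Exp[f^a_S(e^b_S)^\dagger]$ is $D^{-|S|}\id$ times the entry of this table:
$$
\begin{array}{c|cc}
 & e^b=h & e^b=g+h\\ \hline
f^a=\theta g & 0 & \theta_{|S|}\\
f^a=\theta h & \theta_{|S|} & \theta_{|S|}
\end{array}
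$$
A term in Wick's expansion consists of a partition for every ket and bra, and a matching of each part of a ket with an equal part of a bra. Equivalently, it consists of a wiring $\pi$ and, for every pair $(a,b)$, a partition in $\Lambda(U_{ab})$ of the set $U_{ab}=\{s:\pi_s(a)=b\}$. Therefore
$$
\Exp\Big[\bigotimes_aX(f^a)\Big(\bigotimes_bX(e^b)\Big)^\dagger\Big]=D^{-dj}\sum_\pi R_\pi\prod_{a,b}Z_{ab},
$$
where $Z_{ab}$ sums, over $\Lambda(U_{ab})$, the product of the table entries on the large parts. If $(f^a,e^b)=(\theta g,h)$, only the partition into singletons contributes, and $Z_{ab}=1$. In the other three cases $Z_{ab}=[\,|U_{ab}|<p\,]$ by~\eqref{eq:cancel}.

Suppose $f^a=\theta h$ for some $a$. The sets $U_{a1},\ldots,U_{aj}$ partition $[d]$, and $d>(p-1)j$, so one of them has size at least $p$. The product then vanishes for every $\pi$. The same happens if $e^b=g+h$ for some $b$, using $U_{1b},\ldots,U_{jb}$. The only surviving choice has $\theta g$ on all kets and $h$ on all bras. It has sign $+1$ and all $Z_{ab}=1$. Hence $M_j(A,B)=D^{-dj}\sum_\pi R_\pi=M_j(P)$.
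\end{proof}

\subsection{From mixed moments to ensembles}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
By Lemma~\ref{lem:key}, its adjoint, and Fact~\ref{fact:cumulants}, we have $K_j(A,B)=K_j(B,A)=K_j(P)$ for $j\leq t$. For $|z|=1$ let $Y_z=A+zB$, which is heavy. By multilinearity, $K_j(Y_z)$ is a Laurent polynomial in $z$ with exponents between $-j$ and $j$. Its two extreme coefficients are $K_j(A,B)$ and $K_j(B,A)$. Summing over the $2j$-th roots of unity gives
\begin{equation}\label{eq:polar}
\sum_{z:\,z^{2j}=1}z^jK_j(Y_z)=4jK_j(P).
\end{equation}
Note that $z^j=\pm1$ in this sum.

We next isolate one order at a time by rescaling. For $1\leq j,\ell\leq t$, let $w_{j\ell}$ be the coefficient of $x^j$ in
$$
t!\prod_{0\leq i\leq t,\ i\neq\ell}\frac{x-i}{\ell-i}=(-1)^{t-\ell}\binom t\ell\prod_{0\leq i\leq t,\ i\neq\ell}(x-i).
$$
These are integers of modulus at most $2^t(t+1)!$. Lagrange interpolation of $x^i$ at $0,\ldots,t$ gives $\sum_\ell w_{j\ell}\ell^i=t!\,[i=j]$ for $1\leq i\leq t$. Put $s_j=(4j\cdot t!)^{-1/j}\leq1$. Since $K_i(\sqrt s\,Y)=s^iK_i(Y)$, Eq.~\eqref{eq:polar} yields
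\begin{equation}\label{eq:signed}
\sum_{j=1}^t\ \sum_{z:\,z^{2j}=1}\ \sum_{\ell=1}^tz^jw_{j\ell}\,K_i\big(\sqrt{s_j\ell}\,Y_z\big)=K_i(P)\qquad\text{for all }1\leq i\leq t.
\end{equation}

For each triple $(j,z,\ell)$ take $|w_{j\ell}|$ copies of $\sqrt{s_j\ell}\,Y_z$, building every copy from fresh blocks. Let $U_+$ be the sum of the copies with $z^jw_{j\ell}>0$, and $U_-$ the sum of the rest. Let $P$ be independent of both. By~\eqref{eq:signed} and additivity, $K_i(U_+)=K_i(P+U_-)$ for $i\leq t$. Hence the moments agree up to order $t$. In particular $U_+$ and $P+U_-$ have the same mass $\mu\geq1$. Set
$$
\Psi_0=U_+/\sqrt\mu,\qquad\Psi_1=(P+U_-)/\sqrt\mu.
$$
We used at most $2t^3\,2^t(t+1)!$ copies. Each has at most $(2d)^d$ monomials, with coefficients of modulus at most $2\sqrt t\,d!$. Since $t<d$, both $\mu$ and the number of monomials are less than some integer $Q=d^{O(d)}$, which we may take to be at least $d$.
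\end{proof}

\part{Lower bounds}

\section{A lower bound for general classes}\label{sec:general}

We now turn Theorem~\ref{thm:matching} into a lower bound for any class that correlates with product vectors and has a small net. Let $L=12e^dQ=d^{O(d)}$.

\begin{theorem}\label{thm:general}
Let $0<\tau\leq1/L$ and $D\geq(20/\tau)^4$. Let $\calC$ be a class of states in a Hilbert space $\calH'$, and let $V:\calH\to\calH'$ be an isometry. Assume that
\begin{enumerate}[$(a)$]
\item $\calF_\calC(V\ket{u})\geq e^{-d}$ for every product state $\ket{u}\in\calH$, and
\item $\calC$ has a $D^{-1/4}$-net of size at most $\exp(D^{p-1/2})$.
\end{enumerate}
Call a state \emph{close} if $\calF_\calC\geq\tau$ and \emph{far} if $\calF_\calC\leq2D^{-1/4}$. Then the following hold.
\begin{enumerate}[$(i)$]
\item For every degree-$t$ statistic $N$, there are a close $\ket{\psi_1}$ and a far $\ket{\psi_0}$ with $N(\psi_0)\geq N(\psi_1)-O_d(D^{-1/4})$.
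\item A $k$-copy protocol that distinguishes close from far states uses more than $\min\{\sqrt{D/d}/(30k),\,R^*\}$ rounds. Here $R^*=\infty$ if $k\leq t$, and otherwise
$$
R^*=\max\Big\{\frac{1}{25(kL\tau)^{t+1}},\ \frac1{(40\varepsilon)^2}\Big\},\qquad\varepsilon=k\,8^k(k!)^d(L\tau)^{t+1}.
$$
\end{enumerate}
\end{theorem}

We assume the hypotheses of the theorem for the rest of this section. Let $\delta=L\tau\leq1$, and let $G$ be a fresh block on all $d$ sites. It is heavy because $d\geq p$. For $b\in\{0,1\}$ define
$$
\Phi_b=\sqrt{1-\delta}\,G+\sqrt\delta\,\Psi_b,\qquad\ket{\psi_b}=V\Phi_b/\norm{\Phi_b}.
$$
Each $\Phi_b$ is a block sum of mass $1$ with at most $Q$ monomials, and it is nonzero almost surely. To control the normalization we will use that, by Lemma~\ref{lem:wick} and Cauchy--Schwarz, for every positive integer $T$,
\begin{equation}\label{eq:norm}
\Exp\big|\norm{\Phi_b}^{2T}-1\big|\leq\big(\Exp\norm{\Phi_b}^{4T}-2\Exp\norm{\Phi_b}^{2T}+1\big)^{1/2}\leq\big(e^{2dT^2/D}-1\big)^{1/2}.
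\end{equation}

\subsection{Fidelity of the two ensembles}

\begin{lemma}\label{lem:fidelity}
Each of the events ``$\ket{\psi_0}$ is far'' and ``$\ket{\psi_1}$ is close'' fails with probability at most $LD^{-1/4}\leq1/20$.
\end{lemma}
\begin{proof}
Consider the seminorm $\norm{Y}_\calC=\sup_{\ket{\phi}\in\calC}|\bra{\phi}VY|$. A heavy monomial has the form $\varphi=g\otimes w$, where $g$ is a block on at least $p$ sites and $w$ is independent of $g$ with $\Exp\norm{w}^2=1$. Given $w$, for each unit vector $\ket{\phi}$ the variable $|\bra{\phi}V\varphi|^2$ is exponential with mean at most $\norm{w}^2D^{-p}$. By a union bound, the expected maximum of $m$ such variables is at most $(1+\ln m)\norm{w}^2D^{-p}$. Applying this to the net from $(b)$,
$$
\big(\Exp\norm{\varphi}_\calC^2\big)^{1/2}\leq\big((1+D^{p-1/2})D^{-p}\big)^{1/2}+D^{-1/4}\leq3D^{-1/4}.
$$
Let $H_0=\Phi_0$ and $H_1=\Phi_1-\sqrt\delta\beta P$. These are heavy, and their coefficients have $\ell_1$-norm at most $\sqrt Q$. So $\Exp\norm{H_b}_\calC^2\leq9QD^{-1/2}$, and $\norm{H_b}_\calC^2\leq D^{-1/4}$ except with probability $9QD^{-1/4}$.

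By Lemma~\ref{lem:wick}, $\norm{\Phi_b}^2$ and $\norm{P}^2$ have mean $1$ and variance at most $e^{2d/D}-1\leq4d/D$. Both therefore lie in $[1/2,3/2]$ except with probability $32d/D$. The total failure probability is at most $41QD^{-1/4}\leq LD^{-1/4}\leq L\tau/20$.

Outside these events, $\calF_\calC(\ket{\psi_0})\leq2D^{-1/4}$. For $b=1$, assumption $(a)$ gives
$$
\norm{\Phi_1}_\calC\geq\sqrt{\frac{\delta}{2e^dQ}}-D^{-1/8}\geq\sqrt{6\tau}-\sqrt{\tau/20}\geq2\sqrt\tau,
$$
so $\calF_\calC(\ket{\psi_1})\geq4\tau/(3/2)\geq\tau$.
\end{proof}

\subsection{Adaptive protocols}

Fix a $k$-copy protocol with $R$ rounds. We may assume that every round receives exactly $k$ copies, and we pull its POVMs back to $\calH^{\otimes k}$ through $V$. Let $\mu_b$ be the law of its transcript on the random input $\ket{\psi_b}$. Let $\omega_b$ be the law when each round instead receives a fresh copy of the mixed state
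$$
\Gamma_b=M_k(\Phi_b)/\Tr M_k(\Phi_b).
$$

\begin{lemma}\label{lem:resample}
If $kR\leq\sqrt{D/d}/30$, then $d_{\mathrm{TV}}(\mu_b,\omega_b)\leq1/20$.
\end{lemma}
\begin{proof}
Fix the internal randomness of the protocol. A transcript $x$ then determines the POVM elements $E_1,\ldots,E_R$ that were observed. Put $W=\norm{\Phi_b}^{2kR}$. Since $\Tr M_k(\Phi_b)\geq1$, Lemma~\ref{lem:correlation} gives
$$
\omega_b(x)\leq\prod_r\Tr\big(E_rM_k(\Phi_b)\big)\leq\Exp\big[W\cdot\Pr[x\mid\psi_b]\big].
$$
Subtract $\mu_b(x)=\Exp\Pr[x\mid\psi_b]$ and sum the positive parts over $x$. This bounds the distance by $\Exp|W-1|$, which by~\eqref{eq:norm} is at most $(e^{1/450}-1)^{1/2}\leq1/20$.
\end{proof}

\subsection{Comparing a single round}

\begin{lemma}\label{lem:round}
\leavevmode
\begin{enumerate}[$(i)$]
\item If $k\leq t$, then $M_k(\Phi_0)=M_k(\Phi_1)$.
\item For every $k$, $\frac12\norm{\Gamma_0-\Gamma_1}_1\leq(k\delta)^{t+1}+dk^2/(2D)$.
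\item If $k>t$ and $\varepsilon\leq1$, then $(1+\varepsilon)^{-2}\Gamma_0\preceq\Gamma_1\preceq(1+\varepsilon)^2\Gamma_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the symmetric subspace of $\calH^{\otimes k}$. Then
$$
\Phi_b^{\otimes k}=\sum_{j=0}^k\binom kj(1-\delta)^{(k-j)/2}\delta^{j/2}\,\Pi\big(G^{\otimes(k-j)}\otimes\Psi_b^{\otimes j}\big).
$$
The block $G$ is independent of $\Psi_b$ and has a uniformly random phase, so cross terms vanish in expectation. Thus $M_k(\Phi_b)=\sum_j\Xi_{b,j}$, where
$$
\Xi_{b,j}=\binom kj^2(1-\delta)^{k-j}\delta^j\,\Pi\big(M_{k-j}(G)\otimes M_j(\Psi_b)\big)\Pi\succeq0.
$$
By Theorem~\ref{thm:matching}, the partial sum $\Xi=\sum_{j\leq\min(t,k)}\Xi_{b,j}$ does not depend on $b$. This proves $(i)$.

For $(ii)$, let $u=G^{\otimes(k-j)}\otimes\Psi_b^{\otimes j}$. The inner product of $u$ with any permutation of its $k$ factors has the form $\norm{G}^{2(k-j-i)}\norm{\Psi_b}^{2(j-i)}|\la G|\Psi_b\ra|^{2i}\geq0$, and $i=0$ for $j!(k-j)!$ permutations. So $\norm{\Pi u}^2\geq\norm{u}^2/\binom kj$. Also $\Exp\norm{u}^2\geq1$ by Lemma~\ref{lem:wick}. It follows that
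$$
\Tr\Xi\geq\Pr[\mathrm{Bin}(k,\delta)\leq t]\geq1-(k\delta)^{t+1}.
$$
Both $\Gamma_0$ and $\Gamma_1$ dominate $e^{-dk^2/(2D)}\Xi$. Their trace distance is therefore at most $1-e^{-dk^2/(2D)}\Tr\Xi$, which gives $(ii)$.

For $(iii)$, note that $(8\delta)^{t+1}\leq\varepsilon\leq1$, so $\delta\leq1/2$. Since $M_k(G)=k!D^{-dk}\Pi$, the term $j=0$ gives $\Xi\succeq2^{-k}D^{-dk}\Pi$. Lemma~\ref{lem:wick} gives $\Xi_{b,j}\preceq4^k(k!)^d\delta^jD^{-dk}\Pi$. Summing over $j>t$, we get $\Xi\preceq M_k(\Phi_b)\preceq(1+\varepsilon)\Xi$ for both $b$. Normalizing proves the claim.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
$(i)$ The quantity $\Exp[\norm{\Phi_b}^{2t}N(\psi_b)]$ is a linear function of $M_t(\Phi_b)$, so by Lemma~\ref{lem:round}$(i)$ it is the same for both $b$. Since $|N|\leq1$, Eq.~\eqref{eq:norm} shows that $\Exp N(\psi_0)$ and $\Exp N(\psi_1)$ differ by $O_d(D^{-1/2})$. Conditioning on $\ket{\psi_0}$ being far, or on $\ket{\psi_1}$ being close, changes the corresponding mean by at most $2LD^{-1/4}$ (Lemma~\ref{lem:fidelity}). Now choose a far state on which $N$ is at least its conditional mean, and a close state on which $N$ is at most its conditional mean.

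$(ii)$ Suppose a correct protocol has $R\leq\min\{\sqrt{D/d}/(30k),R^*\}$ rounds. We claim that $d_{\mathrm{TV}}(\omega_0,\omega_1)\leq1/20$. There are three cases.
\begin{enumerate}
\item If $k\leq t$, then $\omega_0=\omega_1$.
\item If $R\leq1/(25(k\delta)^{t+1})$, then adding the bound of Lemma~\ref{lem:round}$(ii)$ over the rounds gives distance at most $1/25+1/1800$.
\item If $k>t$ and $R\leq(40\varepsilon)^{-2}$, then $\varepsilon\leq1/40$. By Lemma~\ref{lem:round}$(iii)$, given any history, the log-likelihood ratio of the next outcome is at most $2\varepsilon$ in absolute value. So each round contributes at most $2\varepsilon(e^{2\varepsilon}-1)\leq8\varepsilon^2$ to the relative entropy. The chain rule and Pinsker's inequality give distance at most $2\varepsilon\sqrt R\leq1/20$.
\end{enumerate}
By Lemma~\ref{lem:resample}, $d_{\mathrm{TV}}(\mu_0,\mu_1)\leq3/20$. On the other hand, correctness and Lemma~\ref{lem:fidelity} imply that the acceptance probabilities on the two ensembles differ by at least $1/3-2/20>3/20$. This is a contradiction.
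\end{proof}

\section{Applications}\label{sec:apps}

It remains to check assumptions $(a)$ and $(b)$ for each class, and to prove the upper bound on $d$ sites.

\subsection{Product states on $d$ sites}

\begin{proof}[Proof of Theorem~\ref{thm:sites}]
For $(i)$, let $\rho_s$ be the reduced state of $\ket{\psi}$ on site $s$, and define
$$
N_d(\psi)=\bra{\psi}\rho_1\otimes\cdots\otimes\rho_{d-1}\otimes\id\ket{\psi}.
$$
This is the expectation on $\ket{\psi}^{\otimes d}$ of the operator that, for every $s<d$, swaps site $s$ of copy $s$ with site $s$ of copy $d$. These swaps act on disjoint registers, so the operator has eigenvalues $\pm1$.

Write $F=\Fp(\ket{\psi})$. The state $\rho_1\otimes\cdots\otimes\rho_{d-1}$ is a mixture of product states $\ket{u}$, and each satisfies $\norm{(\bra{u}\otimes\id)\ket{\psi}}^2\leq F$. Hence $N_d\leq F$. Conversely, let $\ket{v}=\bigotimes_s\ket{v_s}$ satisfy $\la v|\psi\ra=\sqrt F$. Contracting $\ket{\psi}$ with $\bra{v_{s'}}$ on all sites $s'\neq s$ leaves a vector $w_s$ with $\la v_s|w_s\ra=\sqrt F$. By optimality $\norm{w_s}\leq\sqrt F$, so $w_s=\sqrt F\ket{v_s}$. Therefore $\rho_s\succeq w_sw_s^\dagger=F\ket{v_s}\bra{v_s}$, and $N_d\geq F^{d-1}\norm{w_d}^2=F^d$. Estimating $N_d$ to within $\tau^d/5$ gives the protocol.

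For $(ii)$ and $(iii)$, apply Theorem~\ref{thm:general} with $p=2$, $t=d-1$ and $V=\id$, choosing $C$ so that $L\leq d^{Cd}$. Assumption $(a)$ is trivial. For $(b)$, take on each site a net of radius $D^{-1/4}/d$. The product of these nets has at most $(3dD^{1/4})^{2dD}$ elements. This is at most $\exp(D^{3/2})$, because $d\leq L\leq D^{1/4}/20$.
\end{proof}

\subsection{Admissible classes and free fermions}

\begin{proof}[Proof of Theorems~\ref{thm:nonorm} and~\ref{thm:testing}]
\emph{Admissible classes.} Let $p=\kappa+1$ and $D=\lfloor n/d\rfloor$. Give each site a group of $D$ consecutive qubits, and leave the other qubits in $\ket{0}$. Let $V$ map the $i$-th basis vector of a site to the string $\ket{e_i}$ with a single $1$, in position $i$ of its group.

The image of a product state is then a Slater determinant. It also has fidelity at least $e^{-d}$ with a product state of the qubits. Indeed, for a unit vector $u\in\CC^D$, the fidelity of $\sum_iu_i\ket{e_i}$ with the normalization of $\bigotimes_i(\ket{0}+u_i\ket{1})$ is $\prod_i(1+|u_i|^2)^{-1}\geq1/e$. So $(a)$ holds in both cases. By Fact~\ref{fact:net}, $(b)$ holds as soon as $O(n^\kappa\log n)\leq D^{\kappa+1/2}$, which is true when $n$ exceeds a sufficiently large fixed power of $d$.

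For Theorem~\ref{thm:nonorm}, set $\tau_t=1/L=(2t)^{-O(t)}$ and apply Theorem~\ref{thm:general}$(i)$. For large $n$, both $2D^{-1/4}$ and the error term $O_d(D^{-1/4})$ are at most $n^{-1/5}$.

For Theorem~\ref{thm:testing}, set $t=\lfloor c_1h\rfloor$. Since $L=(2t)^{O(t)}$, we can choose $c_1>0$ so that $t\geq1$ and $L\leq\tau^{-0.005}$ for all small $\tau$. In both parts of the theorem, $d,k\leq1/\tau$. So if $n\geq\tau^{-C}$ with $C$ large, then $(b)$ holds and
$$
D\geq(20/\tau)^4,\qquad2D^{-1/4}\leq n^{-1/5},\qquad\sqrt{D/d}/(30k)\geq n^{0.49}.
$$
Apply Theorem~\ref{thm:general}$(ii)$. If $k\leq c_1h$, then $R^*=\infty$. If $k\leq\tau^{-0.99}$, then $kL\tau\leq\tau^{0.005}$, and so $R^*\geq\tau^{-0.005c_1h}/25$. Taking $c$ small enough proves both parts.

\emph{Fermionic Gaussian states.} To get the exponent $0.99$, we encode each site in a pair of fermions. Let $p=2$, $m=\lfloor n/(2d)\rfloor$ and $D=m^2$, and give each site $2m$ consecutive modes. View a unit vector $u\in\CC^D$ as an $m\times m$ matrix with singular values $\sigma_i$. On one site, let $V$ map $u$ to $J_u\ket{0^{2m}}$, where
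$$
J_u=\sum_{i,j\in[m]}u_{ij}a_i^\dagger a_{m+j}^\dagger.
$$
This is an isometry. The vector $\exp(J_u)\ket{0^{2m}}$ is an unnormalized Gaussian state whose two-particle component is $Vu$. Rotating the two sets of modes to the singular bases of $u$ shows that its squared norm is $\prod_i(1+\sigma_i^2)\leq e$. The operators $J$ of different sites are even and act on disjoint groups of consecutive modes. The tensor product of the $d$ vectors is therefore the exponential of their sum applied to the vacuum, which is again Gaussian. This proves $(a)$.

By Fact~\ref{fact:net} there is a $(1/n)$-net of size $\exp(O(n^2\log n))$, which is at most $\exp(m^3)$ when $n$ exceeds a large fixed power of $d$. This proves $(b)$. Choosing $t$ as before, we now have $\sqrt{D/d}/(30k)=m/(30k\sqrt d)\geq n^{0.99}$ for $n\geq\tau^{-C}$, and the rest of the argument is unchanged.
\end{proof}

\end{document}
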